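\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\uv}[1]{\hat{\bm{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Block-Randomized Stochastic Gradient Descent with Importance Sampling Attains the Spectral Threshold for CP Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiber sampling is usually viewed as a cheap substitute for alternating least squares (ALS) in computing the CANDECOMP/PARAFAC (CP) decomposition, and its variance as the price to pay. In this work, we show that the variance can lead the iterates to a signal that ALS misses. We study the block-randomized stochastic gradient method with importance sampling of Yu and Li, applied to one rank-one term at a time, with one fiber per step and a mode-dependent step size schedule. The data are a low-rank $N$-way tensor of side $d$ plus standard Gaussian noise. From a random start and in polynomial time, the method finds the signal when its norm lies between $d^{N/4}$ and $d^{(N-1)/2}$, up to logarithmic factors. The lower end is the threshold of the higher-order SVD, which is conjectured to be optimal for polynomial-time algorithms. Near it, polynomially many sweeps of randomly started ALS fail with overwhelming probability. Approximating the signal requires no assumption on the conditioning of its factors. For nearly orthogonal factors, every component is recovered with error of the optimal order. No spectral initialization, smoothing or injected noise is used.
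\end{abstract}

\section{Introduction}

A rank-$R$ \emph{CP model} of a tensor $\ten X\in\mathbb R^{d\times\cdots\times d}$ with $N\ge3$ modes has the form
\[
\sum_{r=1}^R\vc a_r^{(1)}\circ\cdots\circ\vc a_r^{(N)}.
\]
When all factor matrices but the $n$-th are fixed, fitting it is the linear problem
\begin{equation}\label{eq:ls}
\min_{\mat A}\ \tfrac12\|\mat A(\mat Z^{(n)})^\T-\mat X_{(n)}\|_F^2,
\end{equation}
where $\mat Z^{(n)}$ is the Khatri-Rao product of the other factor matrices and the columns of the unfolding $\mat X_{(n)}$ are the mode-$n$ fibers. ALS solves these problems in turn \cite{KB}.

To avoid reading every fiber, Battaglino et al.\ \cite{BBK} sampled the fibers uniformly, and Cheng et al.\ \cite{SPALS} and Larsen and Kolda \cite{LK} sampled them by leverage scores. Fu et al.\ \cite{Fu} replaced the sampled solve by one stochastic gradient descent (SGD) step in a random mode. Yu and Li \cite{YL} combined this with importance sampling in the method \texttt{BrawsCPD}. They asked how far its output is from the true tensor, and they sought sampling probabilities of small variance. In all these works exact ALS is the benchmark, and the guarantees concern a single subproblem, stationary points, or the distance from the ALS solution.

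However, ALS is a weak benchmark on noisy data. Let $\ten X=\ten X_{true}+\ten W$, where $\ten X_{true}$ has low rank and norm $\lambda$, and $\ten W$ has independent standard Gaussian entries. Spectral methods based on the unfoldings succeed once $\lambda\gg d^{N/4}$ \cite{MR,ZX,BHH}, and there is evidence that no polynomial-time method improves this exponent \cite{ZX,KWB}. Randomly started power iteration, gradient descent and Langevin dynamics are known to succeed only from about $d^{(N-1)/2}$ \cite{MR,BGJ,WZ}.

In this work, we show that \texttt{BrawsCPD} closes this gap if its step sizes are chosen suitably. We keep its sampling rule and its gradient, fit one rank-one term at a time, and subtract each fitted term from the data. For $\lambda$ between the two thresholds, up to logarithmic factors, we prove the following.
\begin{enumerate}
\item For every signal of bounded rank with delocalized factor spaces, however collinear its factors, $O(\log(1/\epsilon))$ terms approximate the signal to relative error $\epsilon$ (Theorem~\ref{thm:main}).
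\item If the factors are nearly orthogonal and the weights are comparable, $R$ terms recover all $R$ components with error $O(\sqrt d)$, which is the optimal order (Theorem~\ref{thm:comp}).
\end{enumerate}
For comparison, at the lower end of the range, $d^{(N-2)/(2N-2)-o(1)}$ sweeps of ALS leave its factors almost orthogonal to a randomly rotated signal, even after superpolynomially many restarts (Theorem~\ref{thm:als}).

The reason is that importance sampling allows a step which replaces a factor by one rescaled fiber and is still unbiased for the ALS update. If all modes but one take such steps and the remaining mode moves slowly, the slow factor follows the power method for the Gram matrix of the unfolding. This matrix is never formed. It enters through the second moments of the sampling noise.

The closest earlier results concern a \emph{symmetric rank-one} signal. There the gap has been closed by smoothing the objective \cite{ADGM,BCR}, and recently by running a Markov chain with injected noise at high temperature and averaging its iterates or their outer products \cite{WDL,DS}. Das and Schramm remark that Oja's flow could be run alongside their chain, which is close in spirit to our slow mode. Wei, Damian and Lee \cite{WDL} conjecture that mini-batch noise can replace the injected noise, and they identify its data-dependent covariance as the obstacle. Our results establish this phenomenon in a different setting, namely fiber sampling with nonsymmetric signals. For nonsymmetric rank-one signals, Ding, Lin and Fang \cite{DLF} give a one-pass gradient method with matrix-valued parameters. For even $N$ its condition corresponds to $\lambda\gg d^{(N-2)/2}$, which meets the spectral threshold only for $N=4$. To our knowledge, no gradient method on the ordinary CP parameters, started at random and driven only by its own sampling noise, was previously known to reach $d^{N/4}$. The threshold itself is not new, and our polynomial running time is far larger than that of a spectral method.

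The paper is arranged as follows. Section~\ref{sec:pre} gives the model and some standard estimates. Section~\ref{sec:alg} describes the sampling strategy and the step sizes. Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $N\ge3$ and $R$ are fixed and $d\to\infty$. The abbreviation w.h.p.\ means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\uv x=\vc x/\|\vc x\|$. Positive constants $c,C$ may change from line to line and may depend on all fixed parameters. The notation $x\lesssim y$ means $x\le Cy\log^{C'}d$, where $C'$ depends only on $N$. We put
\[
\Lambda=\log^{C_0}d,
\]
with $C_0=C_0(N)$ sufficiently large. None of the exponents hidden in $\lesssim$ depends on $C_0$, so $C_0$ can be chosen last.

\begin{assumption}\label{as}
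We observe $\ten X=\ten X_{true}+\ten W$, where $\ten W$ has independent $\mathcal N(0,1)$ entries. The signal is deterministic and lies in $\U_1\otimes\cdots\otimes\U_N$, where $\dim\U_n\le R$ and every unit vector $\vc u\in\U_n$ has $\|\vc u\|_\infty\le\log d/\sqrt d$. Its norm $\lambda=\|\ten X_{true}\|_F$ satisfies
\[
\Lambda d^{N/4}\le\lambda\le d^{(N-1)/2}/\Lambda .
\]
\end{assumption}

\begin{remark}
For a signal of CP rank at most $R$, take $\U_n$ to be the span of its mode-$n$ factors. The bound on $\|\vc u\|_\infty$ holds w.h.p.\ for Gaussian factors. For any other signal, it holds w.h.p.\ after each mode of the data is multiplied by an independent Haar orthogonal matrix, and this does not change the law of the noise. Random mixing was used for a similar purpose in \cite{BBK}.
\end{remark}

We write $\mat P_n$ for the orthogonal projector onto $\U_n$, and $\mat P_n^\perp=\mat I-\mat P_n$. We also set
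\begin{equation}\label{eq:scales}
\theta_n=\lambda^2/d^{N-n},\qquad \nu=d^{1-N/2},\qquad\text{so that}\qquad \Lambda^2\nu\le\theta_1\le\Lambda^{-2},\quad\theta_1\le\theta_n .
\end{equation}
Given unit vectors in the modes $1,\dots,n-1$, contract a tensor $\ten T$ with them and unfold the result along mode $n$. The resulting $d\times d^{N-n}$ matrix is denoted by $\mat T^{[n]}$.

\begin{definition}
A nonzero vector $\vc x\in\mathbb R^d$ is \emph{flat} if $\|\uv x\|_\infty\le\log^2d/\sqrt d$. A distribution $\vc p$ on the mode-$m$ fibers is \emph{flat} if it is a product of $N-1$ distributions on $\{1,\dots,d\}$ whose entries are at most $\log^4d/d$. In that case $p_j\lesssim d^{1-N}$.
\end{definition}

We use the following \emph{net argument} several times. Unit vectors, flat distributions, and tensors in $\bigotimes_n\U_n$ of norm at most $2\lambda$ all have $d^{-C}$-nets of size $e^{Cd\log d}$. Hence a bound that holds for each fixed choice with probability $1-e^{-cd\log^2d}$ holds w.h.p.\ for all choices at once, provided the bounded quantity has a Lipschitz constant polynomial in $d$. In each use below, this proviso follows from part (a) of the next lemma.

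\begin{lemma}\label{lem:W}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] All entries of $\ten W$ are at most $C\sqrt{\log d}$ in absolute value, and all its fibers have norm in $[0.9\sqrt d,1.1\sqrt d]$.
\item[(b)] $|\langle\ten W,\vc x_1\circ\cdots\circ\vc x_N\rangle|\le C\sqrt d$ for all unit vectors $\vc x_1,\dots,\vc x_N$.
\item[(c)] $\|\mat W^{[n]}(\mat W^{[n]})^\T-d^{N-n}\mat I\|\lesssim d^{(N-n+1)/2}$ for $n\le N-1$ and all contracting unit vectors.
\item[(d)] Let $\delta_0=\log^{-4N}d$. For every $n$ and every unit $\vc e\in\U_n$, at most a fraction $C\delta_0$ of the mode-$n$ fibers $\vc f$ of $\ten W$ satisfy $|\langle\vc f,\vc e\rangle|\le3\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a union bound, and (b) is the standard bound on the spectral norm of a Gaussian tensor \cite{TS}. For (c), fix the contracting vectors and a unit vector $\vc x$. Then $\|(\mat W^{[n]})^\T\vc x\|^2$ is chi-square with $d^{N-n}$ degrees of freedom, so Bernstein's inequality \cite[Section 2.8]{V} and the net argument apply. For (d), apply Hoeffding's inequality to the $d^{N-1}\ge d^2$ independent fibers, with $4\delta_0$ in place of $3\delta_0$, and take a net over $\vc e$.
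\end{proof}

\section{Sampling Strategy and Proposed Step Sizes}\label{sec:alg}

\subsection{Sampling strategy}

Suppose that we fit $\ten Y=\vc a^{(1)}\circ\cdots\circ\vc a^{(N)}$ to a tensor $\ten T$, and put $w=\|\ten Y\|_F$. In mode $n$, the matrix $\mat Z^{(n)}$ is a vector $\vc z$, the Kronecker product of the other factors. Let $\vc f_j$ be the $j$-th mode-$n$ fiber of $\ten T$. For one rank-one term, the leverage-based and the Euclidean-based distributions of \cite{YL} coincide. Both are $p_j=\hat z_j^2$, and they are sampled by drawing one index from each other factor. We always compute them from the current factors.

With batch size one, the stochastic gradient of \eqref{eq:ls} is
\[
\vc G=\frac{z_j}{p_j}\bigl(z_j\vc a^{(n)}-\vc f_j\bigr)=\|\vc z\|^2\bigl(\vc a^{(n)}-\vc f_j/z_j\bigr).
\]
This is the gradient of \cite{YL}, up to a constant that we absorb in the step size. Write the step size as $\omega/\|\vc z\|^2$, and call $\omega$ the \emph{relative step}. The update becomes
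\begin{equation}\label{eq:update}
w\uv a^{(n)}\leftarrow(1-\omega)\,w\uv a^{(n)}+\omega\vc g,\qquad\vc g=\vc f_j/\hat z_j,
\end{equation}
where, conditionally on the current factors,
\begin{equation}\label{eq:moments}
\E\vc g=\mat T_{(n)}\uv z,\qquad\E\|\vc g\|^2\le\|\ten T\|_F^2 .
\end{equation}
Importance sampling is what makes the coefficient of $\vc a^{(n)}$ in $\vc G$ independent of $j$.

\subsection{Proposed step sizes}

Set
\[
\kappa=d^{4N},\qquad\eta=d/\kappa,\qquad k_n=\bigl\lceil\log^3d/(\eta\theta_n)\bigr\rceil .
\]
By \eqref{eq:scales}, $k_n\le\kappa d^{N/2-2}$. We use three kinds of steps.
\begin{enumerate}
\item A \emph{fast step} has $\omega=1$. It sets $w\uv a^{(n)}=\vc g$.
\item A \emph{slow step} has $\omega=w^2/(\kappa+w^2)$. By \eqref{eq:update}, it replaces $\uv a^{(n)}$ by the direction of $\uv a^{(n)}+w\vc g/\kappa$.
\item A \emph{polishing pass} in mode $n$ uses $\omega=1/s$ at the $s$-th of $\kappa$ visits to this mode, and $\omega=0$ in the other modes. It sets $w\uv a^{(n)}$ to the mean of $\kappa$ independent copies of $\vc g$.
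\end{enumerate}
The complete method is Algorithm~\ref{alg}. If a sampling distribution is ever undefined because a factor is zero, the current run returns $\ten Y=0$.

\begin{algorithm}[ht]
\caption{\texttt{BrawsCPD} with mode-dependent step sizes and deflation}\label{alg}
\begin{algorithmic}[1]\small
\State $\ten T\gets\ten X$
\For{run $=1,\dots,M$}
\State Draw $\vc a^{(1)},\dots,\vc a^{(N)}$ independently and uniformly from the unit sphere
\State Repeatedly sample a mode uniformly and apply \eqref{eq:update}, with $\omega$ scheduled as follows:
\For{stage $n=1,\dots,N-1$}
\State Modes $m<n$ use $\omega=0$, and modes $m>n$ take fast steps
\State Mode $n$ takes one fast step if $n\ge2$, and then $k_n$ slow steps, which ends the stage
\EndFor
\State Make $\lceil\log d\rceil$ sweeps of polishing passes, each in the order $N,N-1,\dots,1$
\State Store $\ten Y$ and set $\ten T\gets\ten T-\ten Y$
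\EndFor
\State \Return the stored terms and their sum $\widehat{\ten X}$
\end{algorithmic}
\end{algorithm}

Each iteration reads one fiber of $\ten X$. Fibers of $\ten T$ are formed from it and from the stored terms, so only $O(d)$ numbers are kept for bounded $M$. The schedule uses $\lambda$ only through $k_n$, and the proofs are unchanged if $k_n$ is multiplied by a positive constant.

\begin{remark}
Let $N=3$, and suppose that in stage 1 the last fast step was in mode $3$. Let $\mat V$ be the contraction of $\ten T$ with $\uv a^{(2)}$. That step made $w\uv a^{(3)}$ an unbiased estimate of $\mat V^\T\uv a^{(1)}$. So the next slow step moves, on average, along $\mat V\mat V^\T\uv a^{(1)}$. The vector $\uv a^{(2)}$ is a normalized random fiber. If it were exactly isotropic, the mean of $\mat V\mat V^\T$ would be $\mat T_{(1)}\mat T_{(1)}^\T/d$, and the slow steps would be Oja's rule \cite{Oja} for this matrix. The difficulty is that the fibers are those of the same tensor, and that their probabilities depend on the iterates. The resulting error must be smaller than the signal by a factor $\sqrt d$, because the initial overlap with the signal is only $d^{-1/2}$.
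\end{remark}

\section{Theoretical Properties}\label{sec:theory}

Assumption~\ref{as} is in force, and we work on the event of Lemma~\ref{lem:W}. The following class contains the residuals met by the algorithm. Put $\U'=\U_2\otimes\cdots\otimes\U_N$.

\begin{definition}\label{def:adm}
A tensor $\ten T=\ten S+\ten W+\ten D$ is \emph{admissible} if, for a fixed constant $C$:
\begin{enumerate}
\item[(i)] $\ten S\in\bigotimes_n\U_n$ and $\|\ten S\|_F\le2\lambda$;
\item[(ii)] $\ten D$ is a sum of at most $C$ rank-one tensors of norm at most $C\sqrt d$, and its entries are at most $1/10$ in absolute value;
\item[(iii)] there is a linear map $\mat L:\U'\to\U'$ with $\|\mat L\|\le C$ such that $\|\mat P_1^\perp(\mat D_{(1)}-\mat W_{(1)}\mat L)\vc\xi\|\le Cd/\lambda$ for all unit $\vc\xi\in\U'$.
\end{enumerate}
\end{definition}

The tensors $\ten S$ and $\ten D$ may depend on $\ten W$. The data $\ten X$ are admissible with $\ten D=0$. Expanding $\ten S$ in orthonormal bases of the $\U_n$ shows that each of its fibers $\vc s_j$ satisfies
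\begin{equation}\label{eq:sj}
\|\vc s_j\|^2\lesssim\theta_1,\qquad\text{and hence}\qquad\|\vc s_j\|\le\delta_0 .
\end{equation}
So all fibers of $\ten S+\ten W$ and of $\ten T$ have norm in $[\sqrt d/2,2\sqrt d]$ and entries at most $C\sqrt{\log d}$. In particular, they are flat, and $\rho:=\|\ten T\|_F\le2d^{N/2}$.

\subsection{Covariance of the sampled fibers}

The first estimate below says that a sampled fiber is almost isotropic. The second provides the extra factor $\sqrt d$, although $\mat\Delta$ and $\mat Q$ are built from the same noise.

\begin{lemma}\label{lem:cov}
W.h.p., the following holds for all admissible $\ten T$, all modes $m\ne m'$, and all flat distributions $\vc p$ on the mode-$m$ fibers $\vc f_j$ of $\ten T$. Let
\[
\mat\Delta=\sum_jp_j\uv f_j\uv f_j^\T-\mat I/d .
\]
Let $\mat Q$ be any $d\times d$ matrix, with rows in mode $m$ and columns in mode $m'$, obtained by contracting the other modes of $\ten W$ with unit vectors. Then
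\begin{equation}\label{eq:cov}
\|\mat\Delta\|\lesssim\theta_1/d,\qquad|\tr(\mat Q^\T\mat\Delta\mat Q)|\lesssim\theta_1\sqrt d/\Lambda .
\end{equation}
In particular, $\sum_jp_j\uv f_j\uv f_j^\T\preceq2\mat I/d$.
\end{lemma}

\begin{proof}
First let $\ten D=0$. By the net argument, it suffices to fix $\ten S$, $\vc p$ and the contracting vectors, and to prove \eqref{eq:cov} with probability $1-e^{-cd\log^2d}$. The fibers $\vc f_j\sim\mathcal N(\vc s_j,\mat I)$ are then independent.

By symmetry, $\E\uv f_j\uv f_j^\T$ is a multiple of the identity on $\vc s_j^\perp$. Its eigenvalue along $\vc s_j$ is $\E[(1+2\pi_j)/(d+2\pi_j)]$ with $\pi_j$ Poisson of mean $\|\vc s_j\|^2/2$, by the Poisson representation of the noncentral chi-square law. This eigenvalue exceeds $1/d$ by at most $\|\vc s_j\|^2/d$. Since the trace is one, \eqref{eq:sj} gives
\begin{equation}\label{eq:mean}
\|\E\uv f_j\uv f_j^\T-\mat I/d\|_*\lesssim\theta_1/d .
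\end{equation}
For unit $\vc x$ and $0\le t\le\sqrt d$,
\[
\Pr\bigl(|\langle\uv f_j,\vc x\rangle|>t/\sqrt d\bigr)\le\Pr\bigl(|\langle\vc f_j,\vc x\rangle|>t/2\bigr)+\Pr\bigl(\|\vc f_j\|<\sqrt d/2\bigr)\le Ce^{-ct^2}.
\]
So $\langle\uv f_j,\vc x\rangle^2$ has sub-exponential norm at most $C/d$. By Bernstein's inequality and a net over $\vc x$, the sum of $p_j\uv f_j\uv f_j^\T$ over a fixed set of $J$ fibers differs from its mean, in spectral norm, by
\begin{equation}\label{eq:bern}
\lesssim d^{-N}\bigl(\sqrt{dJ}+d\bigr)
\end{equation}
with probability $1-e^{-cd\log^2d}$.

Group the fibers into $d$ slices according to their index $k$ in mode $m'$. Let $\mat\Delta_k$ be the sum of $p_j(\uv f_j\uv f_j^\T-\mat I/d)$ over slice $k$, and let $\mat\Delta_{<k}$ and $\mat\Delta_{>k}$ be the sums over the earlier and the later slices. All these matrices are traceless. A slice has $d^{N-2}$ fibers and total probability $\lesssim1/d$. Put $\phi=\nu/\sqrt d+\theta_1/d$. Then \eqref{eq:mean} and \eqref{eq:bern} give, for all $k$,
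\[
\|\mat\Delta\|\lesssim(\nu+\theta_1)/d,\qquad\|\mat\Delta_k\|\lesssim\phi/d,\qquad\|\mat\Delta_{<k}\|_F+\|\mat\Delta_{>k}\|_F\le\bar\phi,
\]
for a deterministic $\bar\phi\lesssim\phi$. The first bound is the first claim.

The $k$-th column $\vc q_k$ of $\mat Q$ is a standard Gaussian vector that depends only on slice $k$. We have
\[
\tr(\mat Q^\T\mat\Delta\mat Q)=\sum_k\vc q_k^\T\mat\Delta_k\vc q_k+\sum_k\vc q_k^\T\mat\Delta_{<k}\vc q_k+\sum_k\vc q_k^\T\mat\Delta_{>k}\vc q_k .
\]
The first sum is $\lesssim d\phi$, because $\|\mat Q\|_F^2\le2d^2$ with probability $1-e^{-cd^2}$. In the second sum, replace $\mat\Delta_{<k}$ by zero whenever its Frobenius norm exceeds $\bar\phi$. It remains independent of $\vc q_k$. A traceless symmetric matrix $\mat M$ with $\|\mat M\|_F\le1/4$ satisfies
\[
\E e^{\vc q_k^\T\mat M\vc q_k}=\det(\mat I-2\mat M)^{-1/2}\le e^{2\|\mat M\|_F^2}\le e .
\]
Conditioning slice by slice and applying Markov's inequality, the second sum is at most $4\bar\phi(d+d\log^2d)$ in absolute value, with probability at least $1-2e^{-d\log^2d}$. The third sum is treated in the reverse order. Finally, $d\phi=\nu\sqrt d+\theta_1\le2\theta_1\sqrt d/\Lambda$.

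Now add $\ten D$, whose fibers we call $\vc r_j$. This step is deterministic. The $j$-th normalized fiber moves by $\delta_j\le4\|\vc r_j\|/\sqrt d$, so
\[
\sum_jp_j\delta_j^2\lesssim d^{-N}\|\ten D\|_F^2\lesssim d^{1-N}.
\]
Hence $\mat\Delta$ changes in nuclear norm by at most $2\sum_jp_j\delta_j\lesssim\nu/\sqrt d$. Since $\|\mat Q\|^2\le Cd$, the trace in \eqref{eq:cov} changes by $\lesssim\nu\sqrt d$. By the Cauchy--Schwarz inequality and the case $\ten D=0$, the change of $\mat\Delta$ in spectral norm is at most
\[
2\sqrt{2/d}\,\Bigl(\sum_jp_j\delta_j^2\Bigr)^{1/2}+\sum_jp_j\delta_j^2\lesssim\nu/d .
\]
Both changes are within the claimed bounds.
\end{proof}

\subsection{Mean of the stochastic gradient}

Consider one run on an admissible tensor $\ten T$, on the event of Lemma~\ref{lem:cov}. Let $\ell=\lceil\log^2d\rceil$. W.h.p., every $\ell$ consecutive iterations among the first $d^{5N}$ visit every mode, and then the run ends within $d^{5N}$ iterations. We condition on such a sequence of modes. It determines the stage and the kind of every step. We also condition on the initial factors of the modes $2,\dots,N$, which are flat w.h.p.

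For the analysis, we \emph{cancel} a slow step if it would give the zero vector or, in a stage $n\le N-2$, a vector that is not flat. We also stop at once if the initial factor of mode 1 is not flat. We shall see that w.h.p.\ neither happens, so that the modified run is the true one. In the modified run, a flat distribution is used by every fast step of the stages $n\le N-2$, and by the fast step of mode $N-1$ in stage $N-1$.

Fix a stage $n$, and put $h=N-n$, $\mat P=\mat P_n$ and $\theta=\theta_n$. Contractions in the modes $m<n$ use the current directions, which do not move during this stage. Define
\begin{equation}\label{eq:K}
\mat K=d^{-h}\mat T^{[n]}(\mat T^{[n]})^\T-\mat I=\mat K_S+\mat K',\qquad\mat K_S=d^{-h}\mat S^{[n]}(\mat S^{[n]})^\T .
\end{equation}
The rows of $\mat S^{[n]}$ are combinations of boundedly many orthonormal rank-one tensors. So Lemma~\ref{lem:W}(b) and Definition~\ref{def:adm}(ii) give
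\[
\|(\mat W^{[n]}+\mat D^{[n]})(\mat S^{[n]})^\T\|\le C\lambda\sqrt d,\qquad\|\mat W^{[n]}(\mat D^{[n]})^\T\|+\|\mat D^{[n]}\|^2\le Cd .
\]
Together with Lemma~\ref{lem:W}(c), this yields
\begin{equation}\label{eq:Kp}
\frac{\|\mat K'\|}{\theta}\lesssim\frac{d^{(h+1)/2}}{\lambda^2}+\frac{\sqrt d}{\lambda}\lesssim
\begin{cases}1/\Lambda&\text{always},\\ 1/(\Lambda\sqrt d)&\text{if }n\ge2\text{ and }N\ge4.\end{cases}
\end{equation}
In particular, $\|\mat K\|\le C\theta$.

\begin{lemma}\label{lem:avg}
W.h.p., every slow step of the stage has $\|w\vc g\|/\kappa\le1/d$, and the following holds up to the first cancellation. There are vectors $\vc x_k$ such that $\vc x_0$ is the direction of the $n$-th factor before the first slow step, $\uv x_k$ is within $1/d$ of its direction after $k$ slow steps, and
\[
\vc x_{k+1}=\vc x_k+\eta(\mat K+\mat E_k+\mat E_k')\vc x_k,
\]
where
\begin{equation}\label{eq:E}
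\mat E_k=\mat P\mat E_k\mat P,\qquad\|\mat E_k\|\lesssim\theta/\Lambda,\qquad\|\mat E_k'\|\lesssim\theta/(\Lambda\sqrt d).
\end{equation}
\end{lemma}

\begin{proof}
Let $\F_t$ be the history before iteration $t$, let $\vc a_t$ be the direction of the $n$-th factor at that time, and put $\vc v_t=w_t\vc g_t$.

\emph{Moments.} A fast step gives $w_{t+1}=\|\vc g_t\|$, and any step gives $w_{t+1}^2\le w_t^2+\|\vc g_t\|^2$. The initial weight is one, and mode $N$ is fast in every stage. Thus \eqref{eq:moments} implies $\E w_t^2\lesssim\rho^2$ and $\E\|\vc v_t\|^2\lesssim\rho^4$. The first claim follows from Chebyshev's inequality and a union bound, since $k_nd^2\rho^4/\kappa^2\le Cd^{-3N/2}$. A slow step satisfies $\|\vc a_{t+1}-\vc a_t\|\le2\|\vc v_t\|/\kappa$ and $|w_{t+1}-w_t|\le\omega_t(w_t+\|\vc g_t\|)$. Using $w^3/(\kappa+w^2)\le w^2/\sqrt\kappa$, we get
\begin{equation}\label{eq:slow}
\bigl(\E\|\vc a_{t+1}-\vc a_t\|^2\bigr)^{1/2}\lesssim\rho^2/\kappa,\qquad\E|w_{t+1}-w_t|\lesssim\rho^2/\sqrt\kappa .
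\end{equation}

\emph{Conditional mean.} Let $t$ be a slow iteration at least $\ell$ iterations after the first one. Let $s\in[t-\ell,t)$ be the last fast iteration before $t$, and let $m'$ be its mode. Let $\vc b_1,\dots,\vc b_{h-1}$ be the directions at time $t$ of the other modes $m>n$, listed in the order of their last updates. These updates all occur in $[t-\ell,s)$. Contract $\ten T$ with the $\vc b_i$ and with the directions of the modes $m<n$. This gives a $d\times d$ matrix $\mat V$, with rows in mode $n$ and columns in mode $m'$, and $\|\mat V\|\le\rho$. By \eqref{eq:moments},
\[
\E[\vc v_t\mid\F_t]=\mat V\vc g_s+(w_t-w_{s+1})\mat V\uv g_s,\qquad\E[\vc g_s\mid\F_s]=\mat V^\T\vc a_s .
\]
Hence, by \eqref{eq:slow},
\begin{equation}\label{eq:drift}
\E[\vc v_t\mid\F_{t-\ell}]=\E[\mat V\mat V^\T\mid\F_{t-\ell}]\,\vc a_{t-\ell}+\vc\varepsilon_t,\qquad\E\|\vc\varepsilon_t\|\lesssim\rho^3/\sqrt\kappa .
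\end{equation}
We claim that
\begin{equation}\label{eq:VV}
\E[\mat V\mat V^\T\mid\F_{t-\ell}]=d(\mat I+\mat K+\mat E_t+\mat E_t')
\end{equation}
with errors as in \eqref{eq:E}. For $h=1$ this holds with no error, so let $h\ge2$.

For a unit vector $\vc x$, the number $\vc x^\T\mat V\mat V^\T\vc x$ is linear in each $\vc b_i\vc b_i^\T$. Replacing all these matrices by $\mat I/d$ gives $d\,\vc x^\T(\mat I+\mat K)\vc x$. Replace them one at a time, the most recent first, and condition on the history just before $\vc b_i$ was drawn. The $i$-th difference then has conditional mean
\[
\E[\tr(\mat Q^\T\mat\Delta\mat Q)\mid\F_{t-\ell}].
\]
Here $\mat\Delta$ is the matrix of Lemma~\ref{lem:cov} for the distribution that produced $\vc b_i$. The matrix $\mat Q$ has rows in the mode of $\vc b_i$ and columns in mode $m'$. It is the contraction of $\ten T$ with the directions of the modes $m<n$, with $\vc x$, with $\vc b_1,\dots,\vc b_{i-1}$, and with independent uniformly random coordinate vectors in place of $\vc b_{i+1},\dots,\vc b_{h-1}$.

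Write $\mat Q=\mat Q_S+\mat Q_W+\mat Q_D$ according to $\ten T=\ten S+\ten W+\ten D$. Then $\|\mat Q_W\|$ and $\|\mat Q_D\|_*$ are at most $C\sqrt d$, and $\mat Q_S$ has rank at most $R$. Each of the $h-2$ random contracting vectors has second moment at most $2\mat I/d$ given the earlier ones. Therefore
\[
\E[\|\mat Q_S\|_*^2\mid\F_{t-\ell}]\le C\lambda^2d^{2-h}=Cd^2\theta .
\]
By \eqref{eq:cov} and \eqref{eq:scales}, the terms of the trace have the following conditional means.
\begin{itemize}
\item The term with $\mat Q_S$ twice is $\lesssim d\theta_1\theta\le d\theta/\Lambda$. It depends on $\vc x$ only through $\mat P\vc x$.
\item The terms with $\mat Q_S$ once are $\lesssim(\theta_1/d)\cdot d\sqrt\theta\cdot\sqrt d\le\theta\sqrt d/\Lambda$.
\item The remaining terms that contain $\mat Q_D$ are $\lesssim\theta_1\le\theta\sqrt d/\Lambda$.
\item The term with $\mat Q_W$ twice is $\lesssim\theta\sqrt d/\Lambda$.
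\end{itemize}
Each term is a quadratic form in $\vc x$. Summed over $i$, the first kind defines $d\mat E_t$ and the others define $d\mat E_t'$. This proves \eqref{eq:VV}.

\emph{Summation.} A slow step that is not cancelled satisfies
\[
\vc a_{t+1}=\vc a_t+\kappa^{-1}(\mat I-\vc a_t\vc a_t^\T)\vc v_t+O(\|\vc v_t\|^2/\kappa^2).
\]
Replace $\vc a_t$ by $\vc a_{t-\ell}$ in the projector, split $\vc v_t$ into its conditional mean \eqref{eq:drift} and a centered part, and change $\vc a_{t-\ell}$ back to $\vc a_t$ in the mean part. By \eqref{eq:slow} and the Cauchy--Schwarz inequality, these replacements and the remainder cost $\lesssim\rho^4/\kappa^2$ per step in expectation. The centered parts are martingale differences along each residue class of $t$ modulo $\ell+1$. For the slow steps in the first $\ell$ iterations, put $\mat E_t=\mat E_t'=0$ and treat the whole step as an error.

Now index the slow steps by $k$, and put $\mat M_k=\mat K+\mat E_k+\mat E_k'$. Up to the first cancellation,
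\[
\vc a_k=\vc a_0+\eta\sum_{i<k}(\mat I-\vc a_i\vc a_i^\T)\mat M_i\vc a_i+\vc\Xi_k,
\]
where $\vc\Xi_k$ is the sum of all the errors above. Doob's inequality gives
\[
\E\max_k\|\vc\Xi_k\|\lesssim\frac{\sqrt{k_n}\,\rho^2}{\kappa}+\frac{k_n}{\kappa}\Bigl(\frac{\rho^3}{\sqrt\kappa}+\frac{\rho^4}{\kappa}\Bigr)\lesssim d^{-2}.
\]
So w.h.p.\ $\max_k\|\vc\Xi_k\|\le d^{-3/2}$. Put $\tilde{\vc a}_k=\vc a_k-\vc\Xi_k$ and $\chi_k=\vc a_k^\T\mat M_k\vc a_k$. Since $\|\mat M_k\|\le C\theta$ and $\eta\theta\le d^{-2}$,
\[
\tilde{\vc a}_{k+1}=(1-\eta\chi_k)\bigl[\tilde{\vc a}_k+\eta\mat M_k\tilde{\vc a}_k+O(\eta\theta d^{-3/2})\bigr].
\]
The last term can be absorbed into $\mat E_k'$. The vectors $\vc x_k=\tilde{\vc a}_k/\prod_{i<k}(1-\eta\chi_i)$ have the required properties.
\end{proof}

\subsection{Error analysis}

The next lemma is a deterministic perturbation bound in the spirit of the noisy power method \cite{HP}. It also controls the entries of the iterates, which keeps the sampling distributions flat. We retain the notation of the stage.

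\begin{lemma}\label{lem:det}
Let $\vc x_{k+1}=\vc x_k+\eta(\mat A+\mat B+\mat E_k+\mat E_k')\vc x_k$ for an initial segment of the indices $k<k_n$, where $\|\vc x_0\|=1$ and \eqref{eq:E} holds. Put $\mat\Phi=\mat I+\eta\mat P^\perp\mat B\mat P^\perp$ and $\bar{\vc\zeta}_k=(\mat I+\eta\mat A)^k\mat P\vc x_0$. Suppose that, for all $k\le k_n$:
\begin{enumerate}
\item[(a)] $\mat A=\mat P\mat A\mat P\succeq0$ with $c\theta\le\|\mat A\|\le C\theta$, and $\mat B$ is symmetric with $\|\mat B\|\lesssim\theta/\Lambda$;
\item[(b)] $d^{-1/2}\lesssim|\langle\vc x_0,\vc e\rangle|\le\|\mat P\vc x_0\|\lesssim d^{-1/2}$ for a top unit eigenvector $\vc e$ of $\mat A$, and $\|\mat P\mat B\mat\Phi^k\mat P^\perp\vc x_0\|\lesssim\theta/(\Lambda\sqrt d)$.
\end{enumerate}
If the recursion holds for all $k<k_n$, the directions of $\vc x_{k_n}$ and $\bar{\vc\zeta}_{k_n}$ differ by $\lesssim1/\Lambda$. Suppose in addition that
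\begin{enumerate}
\item[(c)] $\|\mat\Phi^k\mat P^\perp\vc x_0\|_\infty\le C\log d/\sqrt d$, and $\|\mat\Phi^k\mat P^\perp\mat B\vc u\|_\infty\lesssim\theta/(\Lambda\sqrt d)$ for all unit $\vc u\in\U_n$.
\end{enumerate}
Then $\|\uv x_k\|_\infty\le C\log d/\sqrt d$ for as long as the recursion holds.
\end{lemma}

\begin{proof}
Put $\vc\zeta_k=\mat P\vc x_k$, $\vc y_k=\mat P^\perp\vc x_k$ and $\sigma_k=(1+\eta\|\mat A\|)^k/\sqrt d$. By (b), $\sigma_k\lesssim\|\bar{\vc\zeta}_k\|\lesssim\sigma_k$. Since $k_n\eta\theta\lesssim1$, we have $\mat\Phi^k=\mat I+o(1)$.

Assume inductively that $\|\vc\zeta_i-\bar{\vc\zeta}_i\|\le\sigma_i$ and $\|\vc y_i\|\le2+\sigma_i$ for $i<k$. Then $\|\vc\zeta_i\|\lesssim\sigma_i$ and $\|\vc x_i\|\lesssim1+\sigma_i\le2\sqrt d\,\sigma_i$. We have $\vc y_k=\mat\Phi^k\vc y_0+\vc y_k'+\vc y_k''$, where
\[
\vc y_k'=\eta\sum_{i<k}\mat\Phi^{k-1-i}\mat P^\perp\mat B\vc\zeta_i,\qquad\vc y_k''=\eta\sum_{i<k}\mat\Phi^{k-1-i}\mat P^\perp\mat E_i'\vc x_i .
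\]
Thus
\begin{equation}\label{eq:y}
\|\vc y_k'\|\lesssim\sigma_k/\Lambda,\qquad\|\vc y_k''\|\lesssim(1+\sigma_k)/(\Lambda\sqrt d)\lesssim\sigma_k/\Lambda,
\end{equation}
and the same bounds hold at the earlier indices. Next,
\[
\vc\zeta_{i+1}=(\mat I+\eta\mat A)\vc\zeta_i+\eta\mat P\bigl[(\mat B+\mat E_i)\vc\zeta_i+\mat B\vc y_i+\mat E_i'\vc x_i\bigr].
\]
By (b) and \eqref{eq:y}, the last term has norm $\lesssim\eta\theta\sigma_i/\Lambda$. Summing over $i$ gives $\|\vc\zeta_k-\bar{\vc\zeta}_k\|\lesssim\sigma_k/\Lambda$. This closes the induction and shows that
\[
\|\vc x_k-\bar{\vc\zeta}_k-\mat\Phi^k\vc y_0\|\lesssim\|\bar{\vc\zeta}_k\|/\Lambda .
\]
The vectors $\bar{\vc\zeta}_k$ and $\mat\Phi^k\vc y_0$ are orthogonal, and the second has norm $1+o(1)$. Since $\sigma_{k_n}\ge e^{c\log^3d}$, the first conclusion follows. We also obtain $\|\vc x_k\|\ge\frac12\max\{1,\|\bar{\vc\zeta}_k\|\}$.

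Under (c), $\|\vc y_k'\|_\infty\lesssim\sigma_k/(\Lambda\sqrt d)$. By Assumption~\ref{as}, $\|\vc\zeta_k\|_\infty\le\|\vc\zeta_k\|\log d/\sqrt d$. Adding the bounds for $\mat\Phi^k\vc y_0$ and $\vc y_k''$ gives $\|\vc x_k\|_\infty\le C(1+\|\bar{\vc\zeta}_k\|)\log d/\sqrt d$, which proves the second conclusion.
\end{proof}

\begin{lemma}\label{lem:stage}
Suppose that $\|\mat S^{[n]}\|_F\ge c\lambda$ at the start of stage $n$. Let $\mat A=\mat P\mat A\mat P\succeq0$ be determined by $\ten T$ and the directions of the modes $m<n$, with $\|\mat A-\mat K_S\|\lesssim\theta/\Lambda$. Then w.h.p.\ no step of the stage is cancelled, the first condition in Lemma~\ref{lem:det}(b) holds, and the final $\uv a^{(n)}$ differs by $\lesssim1/\Lambda$ from the direction of $(\mat I+\eta\mat A)^{k_n}\mat P\vc x_0$. Moreover,
\begin{equation}\label{eq:keep}
\|\mat S^{[n+1]}\|_F^2\ge\|\mat S^{[n]}\|_F^2/(4R).
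\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:det} to the recursion of Lemma~\ref{lem:avg}, absorbing $\mat K_S-\mat A$ into $\mat E_k$.

\emph{Condition (a).} The matrix $\mat K_S$ has rank at most $R$, so $c\theta\le\|\mat A\|\le C\theta$. If $n\ge2$ and $N\ge4$, take $\mat B=0$ and absorb $\mat K'$ into $\mat E_k'$, using \eqref{eq:Kp}. If $n=2$ and $N=3$, take $\mat B=\mat K'$. If $n=1$, write $\mat W,\mat S,\mat D$ for the mode-1 unfoldings and take
\[
\mat B=d^{1-N}\mat W\mat W^\T-\mat I+\mat\Gamma+\mat\Gamma^\T,\qquad\mat\Gamma=d^{1-N}\mat P^\perp\mat W(\mat I+\mat L)\mat S^\T .
\]
Then $\|\mat B\|\lesssim\theta/\Lambda$. The matrix $\mat K'-\mat B$ consists of two parts. The first is $d^{1-N}\mat P(\mat W+\mat D)\mat S^\T$ plus its transpose. It is supported on $\U_1$ and has norm at most $C\theta/\Lambda$, so it goes into $\mat E_k$. By Definition~\ref{def:adm}(ii) and (iii), the second has norm at most $Cd^{2-N}\le C\theta/(\Lambda^2\sqrt d)$, so it goes into $\mat E_k'$.

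\emph{Condition (b).} For $n=1$, the vector $\vc x_0$ is uniform on the sphere and independent of $\ten T$. For $n\ge2$, it is, up to sign, a normalized fiber drawn from a flat distribution after $\mat A$ and $\mat B$ have been determined. In both cases its conditional second moment is at most $2\mat I/d$. Hence $\E\|\mat P\vc x_0\|^2\le2R/d$. With $\tau=k_n\eta$, the binomial expansion of $\mat\Phi^k$ gives
\[
\E\max_{k\le k_n}\|\mat P\mat B\mat\Phi^k\mat P^\perp\vc x_0\|\le\sum_{i\ge0}\frac{\tau^i}{i!}\,\E\|\mat P\mat B(\mat P^\perp\mat B\mat P^\perp)^i\mat P^\perp\vc x_0\|\le e^{\tau\|\mat B\|}\|\mat B\|\sqrt{2R/d}.
\]
Markov's inequality yields both upper bounds in (b).

For $n=1$, w.h.p.\ $|\langle\vc x_0,\vc e\rangle|\ge1/(\sqrt d\log d)$. For $n\ge2$, at most $Cd/\delta_0^2$ fibers of $\ten D$ have norm above $\delta_0$. By Lemma~\ref{lem:W}(d) and \eqref{eq:sj}, all but a fraction $C\delta_0$ of the fibers of $\ten T$ therefore satisfy $|\langle\vc f_j,\vc e\rangle|\ge\delta_0$. A flat distribution gives the exceptional fibers probability at most $C\delta_0\log^{4N-4}d=o(1)$. So w.h.p.\ $|\langle\vc x_0,\vc e\rangle|\ge\delta_0/(2\sqrt d)$.

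\emph{Condition (c), for $n\le N-2$.} If $n\ge2$, then $\mat B=0$, and (c) follows from the entrywise bound on the fibers. Let $n=1$. Since $\mat\Gamma=\mat P^\perp\mat\Gamma\mat P$, the matrix $\mat\Phi$ depends only on $\ten W$. The first bound in (c) follows from the sub-Gaussian tails of $\vc x_0$ and a union bound over the coordinates and over $k$.

For the second bound, fix orthonormal bases $\{\vc e_r\}$ of $\U_1$ and $\{\vc\xi_l\}$ of $\U'$, the latter made of rank-one tensors. The vector $\mat\Phi^k\mat P^\perp\mat B\vc u$ is a combination, with bounded coefficients, of the vectors
\[
d^{1-N}\mat\Phi^k\mat P^\perp\mat W\mat W^\T\vc e_r\qquad\text{and}\qquad\lambda d^{1-N}\mat\Phi^k\mat P^\perp\mat W\vc\xi_l .
\]
Each has norm $\lesssim\theta/\Lambda$ by Lemma~\ref{lem:W}. If $\mat O$ is orthogonal and fixes $\U_1$ pointwise, the map $\mat W\mapsto\mat O\mat W$ preserves the law of the noise and multiplies each of these vectors by $\mat O$. So each has a uniformly distributed direction in $\U_1^\perp$. By a union bound, w.h.p.\ all of them are flat, for all $k\le k_1$. This event depends only on $\ten W$, and it implies (c).

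\emph{Conclusion.} For $n\le N-2$, up to the first cancellation the direction of the slow factor has entries at most $C\log d/\sqrt d$. The next step moves it by at most $2/d$, so that step is not cancelled either. For $n=N-1$, no step can give zero, because $\|w\vc g\|/\kappa\le1/d$. Thus the recursion holds to the end, and Lemma~\ref{lem:det} describes the final direction.

In $\bar{\vc\zeta}_{k_n}$, the components with eigenvalues below $\|\mat A\|/2$ have been damped by $e^{-c\log^3d}$ relative to the component along $\vc e$. Therefore
\[
\|\mat S^{[n+1]}\|_F^2=d^h(\uv a^{(n)})^\T\mat K_S\uv a^{(n)}\ge\bigl(\tfrac12-o(1)\bigr)d^h\|\mat K_S\|\ge\|\mat S^{[n]}\|_F^2/(4R).\qedhere
\]
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{as} hold, and fix $\epsilon\in(0,1)$. Run Algorithm~\ref{alg} with $M=\lceil16(4R)^{N-1}\log(2/\epsilon)\rceil$. Then w.h.p.\ each run reads at most $d^{5N}$ fibers, and
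\[
\|\widehat{\ten X}-\ten X_{true}\|_F\le\epsilon\,\|\ten X_{true}\|_F .
\]
\end{theorem}

\begin{proof}
Let $\ten H=\ten T-\ten W$ be the error before a run. Initially $\ten H=\ten X_{true}$. As long as $\|\ten H\|_F\le2\lambda$, \eqref{eq:moments} and Chebyshev's inequality show that w.h.p.\ every polishing pass of the run ends with
\begin{equation}\label{eq:polish}
\|w\uv a^{(m)}-\mat T_{(m)}\uv z\|\le d^{-N}.
\end{equation}
After such a pass, $\langle\ten T,\ten Y/w\rangle$ is within $d^{-N}$ of $w$. This has two consequences. First, the next pass decreases $w$ by at most $2d^{-N}$. Second, $\langle\ten H,\ten Y/w\rangle\ge w-C\sqrt d$ by Lemma~\ref{lem:W}(b), so the returned term satisfies
\begin{equation}\label{eq:noharm}
\|\ten H-\ten Y\|_F^2\le\|\ten H\|_F^2-w^2+Cw\sqrt d\le\|\ten H\|_F^2-w^2/2+Cd .
\end{equation}
This does not require admissibility, and it is trivial if the run returns zero.

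Now suppose that $\ten T$ is admissible and $\epsilon\lambda/2\le\|\ten H\|_F\le\lambda$. Then $\|\ten S\|_F=(1+o(1))\|\ten H\|_F$. Applying Lemma~\ref{lem:stage} with $\mat A=\mat K_S$ to the stages in turn gives
\[
\|\mat S^{[N]}\|^2\ge(4R)^{1-N}\|\ten S\|_F^2 .
\]
The first polishing pass yields $w\ge\|\mat S^{[N]}\|-C\sqrt d$. Hence $w^2\ge\frac12(4R)^{1-N}\|\ten H\|_F^2$ after every pass, and \eqref{eq:noharm} gives
\begin{equation}\label{eq:contract}
\|\ten H-\ten Y\|_F^2\le\bigl(1-\tfrac18(4R)^{1-N}\bigr)\|\ten H\|_F^2 .
\end{equation}

We check that $\ten T-\ten Y$ is admissible, with a larger constant. After every pass $c\lambda\le w\le C\lambda$, and \eqref{eq:polish} gives $\|\mat P_m^\perp w\uv a^{(m)}\|\le C\sqrt d$ for the polished mode. So the final directions satisfy $\|\mat P_m^\perp\uv a^{(m)}\|\le C\sqrt d/\lambda$ for all $m$. Let $\ten Y_0$ be the projection of $\ten Y$ onto $\bigotimes_n\U_n$. The new decomposition has $\ten S-\ten Y_0$ and $\ten D-(\ten Y-\ten Y_0)$ in place of $\ten S$ and $\ten D$. The tensor $\ten Y-\ten Y_0$ is a sum of $2^N-1$ rank-one tensors of norm at most $C\sqrt d$. Its entries are at most
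\[
C\lambda\bigl(\log d/\sqrt d+\sqrt d/\lambda\bigr)^N=o(1).
\]
Together with \eqref{eq:contract}, this gives (i) and (ii).

For (iii), recall that mode 1 is polished last. Let $\vc z_0$ be the projection of the corresponding $\uv z$ onto $\U'$. Then $\uv z-\vc z_0$ is a sum of boundedly many rank-one tensors of norm at most $C\sqrt d/\lambda$. By \eqref{eq:polish}, Lemma~\ref{lem:W}(b), and (ii) and (iii) for $\ten T$,
\[
\mat P_1^\perp w\uv a^{(1)}=\mat P_1^\perp(\mat W_{(1)}+\mat D_{(1)})\vc z_0+O(d/\lambda)=\mat P_1^\perp\mat W_{(1)}(\mat I+\mat L)\vc z_0+O(d/\lambda).
\]
For $\vc\xi\in\U'$, we have $\mat P_1^\perp(\ten Y-\ten Y_0)_{(1)}\vc\xi=\langle\vc z_0,\vc\xi\rangle\mat P_1^\perp w\uv a^{(1)}$. So (iii) holds with $\mat L-(\mat I+\mat L)\vc z_0\vc z_0^\T$ in place of $\mat L$.

The number of runs is fixed, so the constants stay bounded. By \eqref{eq:contract}, the error falls to $\epsilon\lambda/2$ or less within $M$ runs. By \eqref{eq:noharm}, each later run adds at most $Cd=o(\lambda^2)$ to its square. This proves the theorem.
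\end{proof}

For nearly orthogonal factors, each run finds one of the true components.

\begin{theorem}\label{thm:comp}
Let Assumption~\ref{as} hold for $\ten X_{true}=\sum_{r=1}^R\ten X_r$, where $\ten X_r=\lambda_r\vc u_r^{(1)}\circ\cdots\circ\vc u_r^{(N)}$ has unit factors and $\U_n$ is spanned by the $\vc u_r^{(n)}$. Suppose that $\lambda_r\ge c\lambda$ for all $r$, and that $|\langle\vc u_r^{(n)},\vc u_s^{(n)}\rangle|\le\log d/\sqrt d$ for $r\ne s$. Run Algorithm~\ref{alg} with $M=R$. Then w.h.p.\ the stored terms can be ordered so that
\[
\|\ten Y_r-\ten X_r\|_F\le C\sqrt d,\qquad r=1,\dots,R .
\]
\end{theorem}

\begin{proof}
Suppose that some components have been found to this accuracy, and let $\mathcal J\ne\emptyset$ index the others. By the preceding proof, the residual is admissible. Its part $\ten S$ is within $C\sqrt d$ of $\sum_{r\in\mathcal J}\ten X_r$ in Frobenius norm. The Gram--Schmidt process gives orthonormal bases $\{\vc e_r^{(n)}\}$ of $\U_n$ with $\|\vc e_r^{(n)}-\vc u_r^{(n)}\|\lesssim d^{-1/2}$. In stage $n$, we may therefore apply Lemma~\ref{lem:stage} with
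\[
\mat A=d^{-h}\sum_{r\in\mathcal J}\beta_r^2\,\vc e_r^{(n)}(\vc e_r^{(n)})^\T,\qquad\beta_r=\lambda_r\prod_{m<n}\langle\uv a^{(m)},\vc u_r^{(m)}\rangle .
\]

In stage 1, the coordinates of $\vc x_0$ along the $\vc e_r^{(1)}$ are proportional to independent standard Gaussians $\gamma_r$. Let $\pi_r$ be the eigenvalue of $(\mat I+\eta\mat A)^{k_1}$ along $\vc e_r^{(1)}$. It is deterministic given $\mathcal J$, superpolynomial for $r\in\mathcal J$, and equal to one otherwise. After the stage, $\langle\uv a^{(1)},\vc u_r^{(1)}\rangle$ equals $\pi_r\gamma_r/(\sum_s\pi_s^2\gamma_s^2)^{1/2}$ up to an error $\lesssim1/\Lambda$. Since $\log|\gamma_r/\gamma_s|$ has a bounded density, w.h.p.\ the numbers $\log(\lambda_r\pi_r|\gamma_r|)$ are pairwise at least $3/\log d$ apart. So at the start of stage 2 there is $r_*\in\mathcal J$ with
\[
|\beta_{r_*}|\ge c\lambda,\qquad|\beta_r|\le(1-1/\log d)|\beta_{r_*}|\quad(r\in\mathcal J,\ r\ne r_*).
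\]
Stage 2 then damps all other components by $e^{-c\log^2d}$ relative to the top one, and gives $\uv a^{(2)}=\pm\vc u_{r_*}^{(2)}+o(1)$. In each later stage, $|\beta_{r_*}|\ge c\lambda$ and the other $\beta_r$ are $o(\lambda)$. Thus $\uv a^{(n)}=\pm\vc u_{r_*}^{(n)}+o(1)$ for $2\le n\le N-1$.

By \eqref{eq:polish}, a polishing pass in mode $m$ gives
\begin{equation}\label{eq:als}
w\uv a^{(m)}=\sum_{r\in\mathcal J}\lambda_r\Bigl(\prod_{m'\ne m}\langle\uv a^{(m')},\vc u_r^{(m')}\rangle\Bigr)\vc u_r^{(m)}+O(\sqrt d).
\end{equation}
In the first sweep, the term $r_*$ has norm at least $c\lambda$. The other terms are $o(\lambda)$, because of mode 2 when $m=N$, and because of mode $N$ afterwards. So after this sweep all directions are within $o(1)$ of $\pm\vc u_{r_*}^{(m)}$. If they are all within $\delta=o(1)$, then by \eqref{eq:als} the next one is within
\[
C(\delta+\log d/\sqrt d)^{N-1}+C\sqrt d/\lambda\le C\delta^2+C\sqrt d/\lambda .
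\]
The remaining sweeps therefore reach $\delta\le C\sqrt d/\lambda$. The last use of \eqref{eq:als} then gives $\|\ten Y-\ten X_{r_*}\|_F\le C\sqrt d$, which completes the induction.
\end{proof}

\begin{remark}
The order $\sqrt d$ cannot be improved. Even if all but one of the factors were known, a $d$-dimensional Gaussian mean would remain to be estimated; see also \cite{ZX}. Theorem~\ref{thm:comp} covers independent Gaussian factors, and it allows equal weights.
\end{remark}

\subsection{Comparison with ALS}

ALS sees the data only through products $\mat X_{(n)}\vc z$ with $\vc z$ a Kronecker product of vectors. One sweep with model rank $R'$ uses $NR'$ such products. The next bound follows from a standard change of measure, of the kind used for matrices in \cite{SER}. We include it to make the comparison precise in our model.

\begin{theorem}\label{thm:als}
Rotate the modes of a signal satisfying Assumption~\ref{as} by independent Haar orthogonal matrices, and put $q=\lfloor d\lambda^{-2/(N-1)}\rfloor$. Consider an algorithm that sees $\ten X$ only through at most $q$ adaptively chosen products as above, and outputs at most $q$ vectors in each mode. With probability at least $1-Ce^{-cq}$, every mode-$n$ vector $\vc b$ that it uses or outputs satisfies
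\[
\|\mat P_n\vc b\|^2\le(Cq/d)\|\vc b\|^2 .
\]
\end{theorem}

\begin{proof}
Let $\{\vc e_r^{(n)}\}$ be the rotated orthonormal bases of the $\U_n$. Let $\mathcal B^{(n)}$ be the span of the mode-$n$ vectors chosen so far, with the output counted as a last choice. Its dimension is at most $2q$. Let $\mathcal E$ be the event that, at some time, the projection of some $\vc e_r^{(n)}$ onto $\mathcal B^{(n)}$ has squared norm above $8q/d$. Outside $\mathcal E$, the conclusion holds. If the data are $\ten W$ alone, the spans are independent of the signal, so $\mathcal E$ has probability at most $Ce^{-cq}$.

Stop the algorithm when $\mathcal E$ first occurs, before the offending query is answered. The answers obtained are linear measurements of $\ten X$ within the sum of the $N$ spaces
\[
\mathcal B^{(1)}\otimes\cdots\otimes\mathbb R^d\otimes\cdots\otimes\mathcal B^{(N)},
\]
where the spans are taken before that query. The projectors onto these spaces commute. So the projection of $\ten X_{true}$ onto their sum has squared norm at most $C\lambda^2(8q/d)^{N-1}\le C$.

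Condition on the signal and on the internal randomness of the algorithm, and orthonormalize the measurements in order. The likelihood ratio of the answers against pure noise is $\exp(\sum_im_ig_i-\frac12\sum_im_i^2)$, where the $g_i$ are standard Gaussian under pure noise, the $m_i$ are predictable, and $\sum_im_i^2\le C$. Its second moment is at most $e^C$. By the Cauchy--Schwarz inequality, $\mathcal E$ has probability at most $Ce^{-cq/2}$ for the true data.
\end{proof}

\begin{remark}
At $\lambda=\Lambda d^{N/4}$, we have $q=d^{(N-2)/(2N-2)-o(1)}$. So $q/(NR')$ sweeps of randomly started ALS fail even with $e^{cq/2}$ restarts, whereas Theorem~\ref{thm:main} applies to the same data. This covers rank-one ALS that stops when a sweep increases $\|\ten Y\|_F$ by a factor less than $1+C\log d/q$. Indeed, $\|\ten Y\|_F$ is nondecreasing and, with probability $1-e^{-cd}$, lies in $[c\sqrt d,C\lambda]$ after the first step. Theorem~\ref{thm:als} says nothing about a single run of ALS as long as our iteration budget.
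\end{remark}

\section{Concluding Remarks}\label{sec:con}

In this paper, we proved that block-randomized SGD with importance sampling, started at random, reaches the spectral threshold for noisy CP decomposition up to logarithmic factors. Only its step sizes had to be designed. The result depends on keeping the sampling noise large in all modes but one, so reducing the variance is not always the right aim.

Several limitations remain. The bound $d^{5N}$ is not optimized, and we make no claim about practical speed. The analysis is confined to Gaussian noise, bounded rank, and signal norms between the two thresholds. For collinear factors, we approximate the signal with more than $R$ terms and do not identify its components. It would be interesting to know whether the same mechanism works when all $R$ columns are updated together, and whether the adaptive step sizes of \cite{Fu,YL} can find a suitable schedule by themselves.

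\end{document}
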